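# Inference with Barely More Than One Bit per Node: the Tradeoff between Edges and Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $N$ nodes observe one hidden bit in independent noise, and each sends its own binary decision to its children in a directed acyclic network. We ask how small the expected number of wrong decisions can be when both the network and the processing rules are optimized under a budget of $N+r$ edges. We determine this minimum up to constant factors for every budget, and up to a factor $1+o(1)$ when $|r|$ is much larger than $\ln N$. The best tree makes $\Theta(\ln N)$ errors. In unit Gaussian noise with mean shift $\beta$, the surplus $r$ needed to keep the errors bounded is $\exp[(1+o(1))(\ln\ln N)^2/(2\beta^2)]$. We also (i) find the limiting penalty throughout the critical window, (ii) attain the threshold exponent with at most two parents per node and (iii) show that the threshold falls to $\Theta(\ln N)$ if messages may differ from decisions.

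## 1 Introduction

Kreidl and Willsky [1] formulate inference under a severe communication constraint: there is one forward pass through a directed network, and the single bit that a node sends is also its estimate of its hidden variable. Communication is measured by the number of edges. For a given network, their offline algorithm seeks rules that no single node can improve, and it is efficient on trees [1], [2]. In their Example 4, all hidden variables are equal, the noise is Gaussian and the penalty counts the wrong nodes. They report that eleven edges on twelve nodes close about 28% of the gap between isolated and centralized decisions.

That example invites a question about the network itself: *what does each further edge buy?* The difficulty is that a node can pass on new information only by sometimes contradicting its parents, and when the parents are reliable, most contradictions are errors. Bounds for decentralized detection in chains and trees [3], [4], [5] do not address this conflict, since they charge only for the last decision. Work on social learning does count all wrong decisions [6], [7], [8], but it studies particular kinds of agent behavior and places no budget on edges. We know of no earlier result on the joint optimum over networks and rules under such a budget.

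We show that the answer has three regimes. Well below $N$ edges, each edge removes a constant number of expected errors. Near $N$ edges, order $\ln N$ errors remain. Beyond that point, the errors in excess of those of the complete network are given by an explicit formula in the receiver operating characteristic of one sensor. In Gaussian noise, a surplus equal to any fixed power of $\ln N$ leaves $(\ln N)^{1-o(1)}$ errors, yet a surplus of $N^{o(1)}$ asymptotically matches all $N(N-1)/2$ edges. The main step is a bound on the information that a chain of any length can gather for a given number of errors.

Section 2 sets up the optimization problem. Section 3 states the tradeoff, proves the lower and upper bounds, and treats two variations of the constraints. Section 4 relates the results to neighboring work and notes what remains open.

## 2 Variational Formulation

### 2.1 Observation Model

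The hidden bit $X$ is uniform on $\{0,1\}$, and $P_x$ denotes probability given $X=x$.

**Assumption 1** *Under $P_x$, the observations $Y_1,\dots,Y_N$ are independent with a common positive density $f_x$ on $\mathbb R$. Some measurable involution of $\mathbb R$ exchanges the two distributions.*

The receiver operating characteristic of one observation is
$$\rho(\delta)=\max\{P_1(Y_1\in A): P_0(Y_1\in A)=\delta\}.$$
By the Neyman–Pearson lemma, the maximum is attained and $\rho$ is a concave increasing bijection of $[0,1]$. By symmetry, every event $A$ determined by one observation satisfies
$$P_1(A)\le\rho(P_0(A))\quad\text{and}\quad P_0(A)\le\rho(P_1(A)).\tag{1}$$
The ratio $\ell(\delta)=\rho(\delta)/\delta$ is non-increasing. Considering $p\le\theta$ and $p>\theta$ separately gives
$$\rho(p)\le\ell(\theta)(\theta+p)\qquad\text{for }p\in[0,1],\ \theta\in(0,1].\tag{2}$$

**Assumption 2** *As $\delta\to0$, we have $\ell(\delta/2)/\ell(\delta)\to1$, and eventually $\ell(\delta)\ge\ln^2(1/\delta)$.*

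Monotonicity and repeated halving show that $\ell(cs)\sim\ell(s)$ as $s\to0$, for each fixed $c>0$. They also give a case of Potter's bound [11]: for every $\varepsilon>0$ and all sufficiently small $s$,
$$\ell(s/T)\le(1+\varepsilon)\,T^{1/3}\,\ell(s)\qquad\text{for all }T\ge1.\tag{3}$$
In particular, $\rho(\delta)^2\le B\delta$ for some constant $B\ge1$. Hence every one-observation event satisfies
$$P_0(A)^2\le B\,P_1(A).\tag{4}$$

An isolated node has minimum error probability $\nu=\frac12\int\min(f_0,f_1)\in(0,\frac12)$. By symmetry and concavity, some rule has error probability $\nu$ under each hypothesis. We call it the *myopic* rule.

*Example 1:* Let $Y_n$ be normal with mean $\beta X$ and variance one, where $\beta>0$. The case $\beta=1$ is Example 4 of [1]. Writing $Q$ for the standard normal tail, we have $\rho(Q(x))=Q(x-\beta)$. Mills' ratio gives $Q(x-\beta)/Q(x)\sim e^{\beta x-\beta^2/2}$ as $x\to\infty$, and $Q^{-1}(u)=\sqrt{2\ln(1/u)}+o(1)$ as $u\to0$. Therefore
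$$\ell(u)\sim e^{\beta\sqrt{2\ln(1/u)}-\beta^2/2},\qquad \ell(\rho^{-1}(u))\sim e^{\beta\sqrt{2\ln(1/u)}+\beta^2/2},\tag{5}$$
and both assumptions hold.

### 2.2 Penalty Function and Communication Budget

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,N\}$ with edge set $\mathcal E$, labeled so that the parents $\pi(n)$ of each node $n$ precede it. A strategy $\gamma\in\Gamma^{\mathcal G}$ consists of arbitrary measurable rules $U_n=\gamma_n(Y_n,U_{\pi(n)})\in\{0,1\}$. It communicates $|\mathcal E|$ bits and incurs the penalty
$$J(\gamma)=\sum_{n=1}^N\Pr[U_n\ne X].$$
We call $|\mathcal E|-N$ the *surplus*, so a tree has surplus $-1$. For integers $r\ge-N$, our object of study is
$$J^*(N,r)=\inf\{J(\gamma):\ \gamma\in\Gamma^{\mathcal G},\ |\mathcal E|\le N+r\},$$
where the infimum ranges over both networks and strategies.

Let $J_N$ be the same infimum with no limit on edges. Deleting the last node shows that $J_N$ is non-decreasing, so it has a limit $J_\infty\in[\nu,\infty]$. Throughout, $L=\ln N$, and constants may depend on the observation model.

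## 3 Main Results

**Proposition 1** *Let Assumptions 1 and 2 hold. Then $J_\infty$ is finite, and the following hold as $N\to\infty$ with $r=r(N)$.*

*(a) If $r\le0$, then $J^*(N,r)=\nu|r|+O(\ln N)$.*

*(b) If $|r|=O(\ln N)$, then $J^*(N,r)=\Theta(\ln N)$. The optimum over trees has the same order.*

*(c) If $r/\ln N\to\infty$, then*
$$J^*(N,r)\sim J_\infty+\Delta(N,r),\qquad\text{where }\ \Delta(N,r)=r\,\rho^{-1}\!\left(\frac{\ln N}{r}\right).$$

The formula in (c) has a simple reading. Each surplus edge lets one node check an already reliable decision and report back. If such a node contradicts a right decision with probability $\delta$, it can contradict a wrong one with probability $\rho(\delta)$. Making a decision safe for $N$ nodes to copy requires $r\rho(\delta)\approx\ln N$, and the checks then cost $r\delta$ errors.

**Corollary 1** *In Gaussian noise, if $r/\ln N\to\infty$, then*
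$$J^*(N,r)\sim J_\infty+(\ln N)\exp\!\left[-\beta\sqrt{2\ln(r/\ln N)}-\beta^2/2\right].\tag{6}$$
*Moreover, if $r\ge1$ and $\beta\sqrt{2\ln r}-\ln\ln N\to z\in[-\infty,\infty]$, then*
$$J^*(N,r)\to J_\infty+e^{\beta^2/2-z}.\tag{7}$$

*Proof.* Since $\Delta=L/\ell(\rho^{-1}(L/r))$, equation (6) follows from (5). For finite $z$, we have $r/L\to\infty$ and
$$\sqrt{2\ln r}-\sqrt{2\ln(r/L)}=\frac{2\ln L}{\sqrt{2\ln r}+\sqrt{2\ln(r/L)}}\to\beta,$$
which gives (7). The cases $z=\pm\infty$ follow because $J^*(N,r)$ is non-increasing in $r$ and at least $J_N$. ∎

We begin the proof of Proposition 1 with its elementary part.

*Example 2:* Let $k$ myopic nodes report to one node, which takes a majority vote that all remaining nodes copy. This is a tree version of the "guinea pig" scheme [10]. By Hoeffding's inequality, the vote errs with probability at most $e^{-c_1k}$, where $c_1=2(\frac12-\nu)^2$. Taking $k=\lceil L/c_1\rceil$ gives penalty $O(L)$.

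If $r<-1$, isolate $|r|-1$ nodes and build this tree on the rest, or isolate every node if too few remain. Thus
$$J^*(N,r)\le\nu\max(-r,0)+O(L).\tag{8}$$
Conversely, a network with at most $N+r$ edges has at least $-r$ parentless nodes, each erring with probability at least $\nu$. This proves (a) and the upper bound in (b).

### 3.1 Necessary Cost of Information

For a finite-valued random variable $V$, let $D[V]$ be the Kullback–Leibler divergence of its law under $P_0$ from its law under $P_1$. Conditional divergences are averaged under $P_0$. By (4), a bit computed from one observation, with $P_0$-mean $a$, has divergence at most
$$a\ln\frac Ba+(1-a)\ln\frac B{1-a}\le c_0:=\ln(2B).\tag{9}$$

A *chain* is a strategy of the form $U_i=\gamma_i(Y_i,U_{i-1})$ for $1\le i\le k$, with $U_0=0$. Any other constant input can be absorbed into $\gamma_1$. Write
$$a_i=P_0(U_i=1),\qquad b_i=P_1(U_i=1),\qquad S=\sum_{i=1}^k a_i .$$
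A single node can attain divergence $(1+o(1))\rho(S)$ as $S\to0$. The first lemma says that no chain does better, whatever its length and rules.

**Lemma 1** *As $S\to0$, uniformly over all chains, $D[U_k]\le(1+o(1))\rho(S)$.*

*Proof.* If $S=0$, then $a_k=b_k=0$. Otherwise put $s=S/(1-S)$ and define the switching probabilities
$$p_i=P_0(\gamma_i(Y_i,0)=1),\qquad q_i=P_0(\gamma_i(Y_i,1)=0).$$
Let $p_i'$ and $q_i'$ be their counterparts under $P_1$. Set
$$T_i=\sum_{j=i}^k\ \prod_{i<h\le j}(1-q_h),\qquad v_i=\prod_{i<h\le k}(1-q_h').$$
A run of ones starting at node $i$ has expected length $T_i\ge1$ under $P_0$, and it reaches the end with probability $v_i$ under $P_1$. Counting ones by their runs gives $S=\sum_i(1-a_{i-1})p_iT_i$. Hence
$$\sum_ip_iT_i\le s.\tag{10}$$

*Step 1: a telescoping bound.* We claim that
$$\sum_i v_i/T_i^2\le3+4B.\tag{11}$$
Put $z_i=1/T_i$, and for $i<k$ write $q=q_{i+1}$. The recursion $T_i=1+(1-q)T_{i+1}$ gives $z_{i+1}=z_iz_{i+1}+(1-q)z_i$. In particular $z_{i+1}\ge(1-q)z_i$, so
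$$z_{i+1}-z_i=z_iz_{i+1}-qz_i\ \ge\ z_i^2-2qz_i\ \ge\ \tfrac12z_i^2-2q^2 .$$
By (4), $q^2\le Bq'_{i+1}$. Also $v_i\le v_{i+1}$ and $v_{i+1}-v_i=v_{i+1}q'_{i+1}$. Therefore
$$v_iz_i^2\le2(v_{i+1}z_{i+1}-v_iz_i)+4B(v_{i+1}-v_i).$$
Summing over $i<k$ and adding the term $v_kz_k^2=1$ proves (11).

*Step 2: the probability $b_k$.* Fix $\eta\in(0,1)$. Apply (2) with $\theta=\eta s/T_i^3$, and then (3). For small $s$,
$$\rho(p_i)\le(1+\eta)\,\ell(\eta s)\left(p_iT_i+\eta s/T_i^2\right).$$
Decompose $\{U_k=1\}$ by the start of its final run. By (1), (10) and (11),
$$b_k\le\sum_iv_i\,\rho(p_i)\le(1+\eta)\big(1+(3+4B)\eta\big)\,s\,\ell(\eta s).$$
Since $\eta$ is arbitrary and $s\ell(\eta s)\sim\rho(S)$, we obtain $b_k\le(1+o(1))\rho(S)$. Consequently
$$(1-a_k)\ln\frac{1-a_k}{1-b_k}\le-\ln(1-b_k)\le(1+o(1))\rho(S).\tag{12}$$
Applying the bound on $b_k$ to initial portions of the chain also shows that all $b_i\le\frac12$ when $S$ is small.

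*Step 3: the other term of the divergence.* The $P_0$-probability that the chain ends with a run of ones starting at $i$ is
$$w_i=(1-a_{i-1})\,p_i\prod_{i<h\le k}(1-q_h).$$
We have $\sum_iw_i=a_k$ and $\sum_i(k-i+1)w_i\le S$. The log-sum inequality, omitting terms with $w_i=0$, gives
$$a_k\ln\frac{a_k}{b_k}\le\sum_iw_i\left[\ln\frac{1-a_{i-1}}{1-b_{i-1}}+\sum_{h>i}\ln\frac{1-q_h}{1-q_h'}+\ln\frac{p_i}{p_i'}\right].$$

The first term contributes at most $S\ln2$.

For the second, note that $\sum_{i<h}w_i\le a_{h-1}(1-q_h)$. By (4), its contribution is at most
$$\sum_ha_{h-1}(1-q_h)\ln\frac B{1-q_h}\le BS.$$

For the third, let $R=p_i/p_i'$. If $R\ge1$, then $p_i'\le p_i\le s$, so (1) and (3) give $R\le\ell(p_i')\le2\ell(s)(Rs/p_i)^{1/3}$. Since $w_i\le p_i$,
$$\ln R\le\tfrac32\ln(2\ell(s))+\tfrac12\ln(s/w_i).$$
This also holds when $R<1$, because the right side is positive. Next, $\ln x\le x$ implies $w\ln(s/w)\le jw+se^{-j}$. Taking $j=k-i+1$ yields $\sum_iw_i\ln(s/w_i)\le2s$.

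Altogether, $a_k\ln(a_k/b_k)\le O(S\ln\ell(S))=o(\rho(S))$. Adding (12) completes the proof. ∎

To average over the inputs of a chain, we need a bound that is affine in $S$ and holds for every $S$.

**Lemma 2** *For every $\varepsilon>0$ there is $\theta_0>0$ such that, for all $\theta\in(0,\theta_0]$, every chain satisfies*
$$D[U_k]\le(1+\varepsilon)\,\ell(\theta)\,(\theta+S).$$

*Proof.* By Lemma 1, there is $s_1\in(0,1]$ such that $S\le s_1$ implies $D[U_k]\le2$. We first show, by induction on $k$, that every chain satisfies $D[U_k]\le C(1+S)$ with $C=(2+c_0)/s_1$.

This is clear if $S\le s_1$. Otherwise let $i$ be the first index with $a_1+\dots+a_i>s_1$. Given $U_i$, the later nodes form a shorter, possibly empty, chain. Data processing, the chain rule and (9) give
$$D[U_k]\le D[U_{i-1}]+D[U_i\mid U_{i-1}]+D[U_k\mid U_i]\le2+c_0+C(1+S-s_1)=C(1+S).$$

Now choose $s_0>0$ so that $D[U_k]\le(1+\varepsilon)\rho(S)$ whenever $S\le s_0$. For these chains, the claim follows from (2). All other chains satisfy $D[U_k]\le C(1+1/s_0)S$, so it suffices to choose $\theta_0$ with $\ell(\theta_0)\ge C(1+1/s_0)$. ∎

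Call an edge *merging* if it enters a node with at least two parents. When there are few merging edges, the part of the network that can influence a given node splits into few chains.

**Lemma 3** *Let $\varepsilon$ and $\theta$ be as in Lemma 2. In any network with at most $\mu$ merging edges, every strategy and every node $t$ satisfy*
$$D[U_t]\le(1+\varepsilon)\,\ell(\theta)\left[(2\mu+1)\theta+\sum_nP_0(U_n=1)\right].$$

*Proof.* Deleting the merging edges leaves a forest of trees directed away from their roots. Mark $t$ and the tail of every merging edge, which gives at most $\mu+1$ nodes. Add the lowest common ancestor of each pair of marked nodes in the same tree. The resulting set $W$ is closed under lowest common ancestors and has at most $2\mu+1$ elements.

For $w\in W$, define its *segment* by walking from $w$ toward the root. Stop just before the next element of $W$, or at the root if there is none. The segments are disjoint. Indeed, if the segments of $w$ and $w'$ meet, then the lowest common ancestor of $w$ and $w'$ lies in both. It belongs to $W$, so it equals both $w$ and $w'$.

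In the original network, all parents of the top node of a segment belong to $W$. Every other node of the segment has just one parent, namely its predecessor in the segment. By induction in label order, $U_w$ therefore depends only on observations in the segments of elements $w'\le w$ of $W$.

It follows that, under either hypothesis, the observations in the segment of $w$ are independent of $(U_{w'}:w'\in W,\ w'<w)$. Conditional on those decisions, the segment is a chain. Apply Lemma 2 to it and average under $P_0$. Summing over $w$ bounds $D[(U_w)_{w\in W}]$ by the stated expression, using the chain rule and disjointness. Data processing finishes the proof. ∎

*Proof of the lower bounds in Proposition 1(b) and (c).* By (8), it suffices to consider strategies with $J=J(\gamma)=O(L)$. Suppose the network has $\sigma$ parentless nodes and $\mu$ merging edges. Then $\sigma\le J/\nu$, and
$$\frac\mu2\le\sum_{n:\,\pi(n)\ne\emptyset}(|\pi(n)|-1)=|\mathcal E|-N+\sigma\le r+\frac J\nu.\tag{13}$$

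Fix $K\ge0$, and let $J_{>K}$ be the penalty incurred by the nodes after the first $K$. Some node $t>K$ has both conditional error probabilities at most $\alpha=2J/(N-K)$. Hence
$$D[U_t]\ge(1-\alpha)\ln(1/\alpha)-\ln2\ge(1-o(1))L.\tag{14}$$

By (9), the first $K$ decisions have joint divergence at most $Kc_0$. Conditioning on them leaves a network with at most $\mu$ merging edges, to which Lemma 3 applies. The same argument holds with the labels 0 and 1 exchanged. Averaging the two bounds gives, for $\theta\le\theta_0$,
$$(1-o(1))L\le(1+\varepsilon)\,\ell(\theta)\left[(2\mu+1)\theta+J_{>K}\right].\tag{15}$$

In case (b), (13) gives $2\mu+1\le C'L$ for a constant $C'$. Take $K=0$ and $\varepsilon=1$, and fix $\theta\le\theta_0$ with $2C'\rho(\theta)\le\frac12$. Then (15) gives $J=\Omega(L)$.

In case (c), (13) gives $2\mu+1\le5r$ for large $N$. Put $\delta=\rho^{-1}(L/r)$, so that $\delta\to0$ and $\Delta=r\delta=L/\ell(\delta)$. Take $\theta=\varepsilon\delta$. Since $\ell(\theta)\sim\ell(\delta)$, inequality (15) gives $J_{>K}\ge(1-6\varepsilon-o(1))\Delta$. The first $K$ nodes form a network of their own, so
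$$J\ge J_K+(1-6\varepsilon-o(1))\Delta.$$
Letting $K\to\infty$ and $\varepsilon\to0$ proves the lower bound, given that $J_\infty$ is finite. The construction below establishes this independently. ∎

### 3.2 A Matching Network Construction

The building block is an *audit* with parameters $(m,\delta)$, attached to an existing node called its leader. For $x\in\{0,1\}$, choose a set $A_x$ of observations with probability $\rho(\delta)$ under $P_x$ and probability $\delta$ under $P_{1-x}$.

- Each of $m$ new *auditors* receives the leader's decision $V$. It dissents, deciding $1-V$, if its observation lies in $A_{1-V}$. Otherwise it decides $V$.
- One new *judge* receives the decisions of the leader and all the auditors. It reverses $V$ if at least $\kappa$ auditors dissent, and otherwise keeps $V$.

Here $\kappa=\lambda/\sqrt{\ln\ell(\delta)}$, where $\lambda=m\rho(\delta)$. An audit adds $m+1$ nodes and $2m+1$ edges, so it raises the surplus by $m$. The idea of exposing a wrong consensus by counting rare dissents comes from the study of information cascades; see especially [9].

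**Lemma 4** *If the leader errs with probability $\alpha$, the auditors incur penalty at most $m(\delta+\alpha)$. The judge errs with probability at most*
$$\tau:=\max\big\{\Pr[\mathrm{Bin}(m,\delta)\ge\kappa],\ \Pr[\mathrm{Bin}(m,\rho(\delta))<\kappa]\big\}\le e^{-(1-o(1))\lambda},$$
*where the $o(1)$ is as $\delta\to0$, uniformly in $m$.*

*Proof.* Given $X$ and $V$, the auditors dissent independently, with probability $\delta$ if $V=X$ and $\rho(\delta)$ otherwise. This proves everything except the last inequality. Put $h=\sqrt{\ln\ell(\delta)}$, which tends to infinity. The Chernoff bounds for the two tails are, respectively,
$$(em\delta/\kappa)^\kappa=e^{-\lambda(h^2-1-\ln h)/h}\qquad\text{and}\qquad e^{-\lambda}(e\lambda/\kappa)^\kappa=e^{-\lambda(1-(1+\ln h)/h)}.\qquad∎$$

A large audit is affordable only if its leader is already reliable. We therefore precede it by smaller ones.

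*Proof of the upper bound in Proposition 1(c).* The quantity $\Delta=L/\ell(\rho^{-1}(L/r))$ is non-increasing in $r$. By Assumption 2 and $\rho^{-1}(u)\le u$, it is $O(1/L)$ at $r=\lfloor\sqrt N\rfloor$. We may therefore assume $r\le\sqrt N$.

Fix $\varepsilon>0$ and a large integer $m_0$. Also fix a seed network and strategy on $K$ nodes, with penalty $J^{\rm seed}$, whose best node errs with probability $\alpha$. Extend the seed in three phases.

1. *Preliminary audits.* Starting from the best seed node, run successive audits, each led by the previous judge, with
$$m_j=m_0^{2^j},\qquad\delta_j=\frac1{m_j\sqrt{\ln m_j}},\qquad j=0,1,\dots$$
Stop after the first audit with $m_j^3\ge r$. Assumption 2 gives $\lambda_j\ge(\ln m_j)^{3/2}$, so for large $m_0$, judge $j$ errs with probability at most $m_j^{-4}$. This phase has penalty at most
$$m_0\alpha+\sum_{j\ge0}\left[(\ln m_j)^{-1/2}+m_j^{-4}+m_{j+1}m_j^{-4}\right]=m_0\alpha+O\big((\ln m_0)^{-1/2}\big).$$
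For large $N$, the last audit has $m_j<r^{2/3}$, and its judge errs with probability at most $r^{-4/3}$.

2. *Main audit.* Let that judge lead an audit with $m=\lfloor r/2\rfloor$ and $\delta=2(1+\varepsilon)\rho^{-1}(L/r)$. The auditors incur penalty at most $(1+\varepsilon)\Delta+r^{-1/3}$. Since $\ell(cs)\sim\ell(s)$, we have $\lambda\sim(1+\varepsilon)L$. The new judge thus errs with probability at most $N^{-1-\varepsilon+o(1)}$.

3. *Copying.* All remaining nodes copy this judge. Together with the judge, they incur penalty $o(1)$.

For large $N$, the surplus is at most $K^2+2r^{2/3}+r/2\le r$, and the first two phases use only $O(\sqrt N)$ nodes. Hence
$$J^*(N,r)\le J^{\rm seed}+m_0\alpha+O\big((\ln m_0)^{-1/2}\big)+(1+\varepsilon)\Delta+o(1).$$

A one-node seed and $r=\lfloor\sqrt N\rfloor$ show that $J_N$ is bounded, so $J_\infty<\infty$. Now choose a seed with $J^{\rm seed}\le J_\infty+1/K$, which implies $\alpha\le(J_\infty+1)/K$, and take $m_0=\lceil\sqrt K\rceil$. Letting $K\to\infty$ and $\varepsilon\to0$ completes the proof of Proposition 1. ∎

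### 3.3 Two Variations of the Constraints

The judges above have many parents, whereas the number of parameters in a general processing rule of [1] is exponential in the number of parents. The threshold exponent does not depend on such nodes.

**Proposition 2** *In Gaussian noise, for every $\eta>0$, penalty $O(1)$ is achievable with at most two parents per node and surplus at most*
$$\exp\!\left[(1+\eta)\frac{(\ln\ln N)^2}{2\beta^2}\right].$$
*With $1-\eta$ in place of $1+\eta$, the optimal penalty diverges, even with no limit on the number of parents.*

*Proof.* The second claim follows from Corollary 1.

For the first, we must count dissents using gates that are themselves rarely wrong. Batcher's network [12] sorts $m=2^k$ inputs in $O(k^2)$ layers of disjoint comparators. Implement each comparator by an AND node and an OR node. A layer only permutes its bits, so the new nodes in it make no more errors than the $m$ inputs do.

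Take $\delta=1/(mk^3)$, with $A_x,\kappa,\lambda,\tau$ as in Section 3.2. By (5),
$$\lambda=\exp\big[(\beta+o(1))\sqrt{2\ln m}\big],$$
so $2\tau\le m^{-4}$ for large $k$. Given a leader's decision $V$ with error probability $\alpha$, perform the following stage.

- Let $m$ new nodes decide $V\vee\mathbf 1[Y_n\in A_1]$. Sort their decisions, and call the $\lceil\kappa\rceil$-th largest $V'$.
- Let $m$ further nodes decide $V'\wedge\mathbf 1[Y_n\notin A_0]$. Sort their decisions, and call the $\lceil\kappa\rceil$-th smallest $V''$.

Then $V'=V\vee H_1$ and $V''=V'\wedge H_0$. Here $H_1$ indicates that at least $\kappa$ observations of the first batch lie in $A_1$, and $H_0$ indicates that fewer than $\kappa$ of the second batch lie in $A_0$.

Each of $H_0,H_1$ differs from $X$ with probability at most $\tau$. If both equal $X$, then $V''=X$. Thus $V'$ errs with probability at most $\alpha+\tau$, and $V''$ with probability at most $2\tau$. The stage adds $O(k^2m)$ nodes and edges. Its penalty is $O(k^2m(\delta+\alpha+\tau))$, which is $O(1/k)$ if $\alpha\le m^{-2}$.

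Put $k_*=\lceil(1+\eta/2)(\ln L)^2/(2\beta^2\ln2)\rceil$, and fix a large $k_0$. Starting from one myopic node, run stages with $k=k_0,2k_0,4k_0,\dots$ while $k<k_*$, followed by one with $k=k_*$. Each stage is led by the preceding output $V''$.

The first stage has bounded penalty. Each later stage has $\alpha\le m^{-2}$, since $k$ at most doubles, so the total penalty is bounded. The last stage has $\lambda=L^{\sqrt{1+\eta/2}+o(1)}$, so all remaining nodes can copy its output at penalty $o(1)$. The surplus is $O(k_*^22^{k_*})$, which is within the stated budget for large $N$. ∎

The formulation of [1] identifies each message with a decision. Our last result shows that this identification is what pushes the Gaussian threshold above every power of $\ln N$.

**Proposition 3** *Let Assumptions 1 and 2 hold. Suppose each node computes both a decision $U_n$ and a separate broadcast bit $M_n$ from $(Y_n,M_{\pi(n)})$, and only decisions are penalized. There are constants $c,C>0$ such that, for large $N$, surplus at most $c\ln N$ forces penalty at least $c\ln N$, while surplus $C\ln N$ permits penalty $O(1)$.*

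*Proof.* For the upper bound, start with a myopic leader. In stage $j$, let $2^j$ new nodes adopt the leader's bit as their decision but broadcast their myopic bits. A judge decides and broadcasts the majority of these bits, and becomes the next leader. It errs with probability at most $e^{-c_12^j}$.

Stop when $c_12^j\ge L$, and let the remaining nodes copy the last judge. The surplus is $O(L)$, and the penalty is $O(1+\sum_j2^je^{-c_12^j})=O(1)$.

For the lower bound, assume $J\le L$. Choose a node $t$ satisfying (14), retain only $t$ and its ancestors, and set $M_t=U_t$. By complementing other messages and adjusting their recipients' rules, we may assume that $\Pr[M_i\ne X]$ is the Bayes error of $M_i$ for each $i\ne t$. If $i$ is the only parent of $n$, then
$$\Pr[U_n\ne X]\ge\sum_u\int\min_x\big\{\Pr[X=x,M_i=u]\,f_x(y)\big\}\,dy\ge2\nu\Pr[M_i\ne X].$$

Every retained node other than $t$ either is the tail of a merging edge or has such a child, and these children are distinct. Hence
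$$\sum_iP_0(M_i=1)\le2\sum_i\Pr[M_i\ne X]\le2(\mu+1)+J/\nu.$$
Apply Lemma 3 to the messages, with $\varepsilon=1$ and $\theta=\theta_0$. Inequality (13) remains valid, so (14) gives $L=O(1+\max(r,0)+J)$. This proves the claim for small enough $c$. ∎

## 4 Discussion

Our lower bounds hold for all strategies, so they apply to the output of the algorithm in [1] from any initialization. They also quantify the cost of restricting attention to trees. In the Gaussian example of that paper, the optimal tree penalty exceeds the unrestricted network optimum by a factor of order $\ln N$, and a vanishing fraction of additional edges removes that factor.

The closest work on total errors is in social learning. Rosenberg and Vieille [6] characterize when self-interested Bayesian agents make finitely many errors in expectation, and Gaussian signals fail their criterion. Arieli et al. [7] obtain a finite expectation for signals with polynomial belief tails when agents see all predecessors and mildly discount them. Brandl, Huang and Jain [8] study interventions by a planner with the same aim. Peres et al. [9] find the optimal error rate for binary signals when Bayesian agents are mixed with occasional signal revealers. Our contribution is the dependence of the optimum on the number of edges, with a converse that covers every network and every choice of rules.

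In decentralized detection, unbounded likelihood ratios allow the last error probability of a one-bit chain to vanish [13], although only subexponentially [4]. Lemmas 1 and 2 measure a chain by its accumulated errors instead of its length, which is what allows them to be summed over a network. This use of divergence per unit cost is in the spirit of Verdú [14].

The results are asymptotic and concern a common hidden bit. We have not evaluated $J_\infty$, and in the window $|r|=O(\ln N)$ we have determined only the order of the optimum. Its leading constant remains open, even for trees.
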